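# The Price of Low-ambiguity Relabeling in Reductions from Cost-sensitive to Regular Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-sensitive task with $K$ classes can be reduced to regular classification by relabeling and reweighting its examples. Cost transformation creates a single task but may spread an example evenly over $K-1$ labels. Cost-sensitive one-versus-one gives an example one label per subtask but creates $K(K-1)/2$ subtasks. We determine the trade-off between these extremes. Say that a relabeling has *ambiguity* at most $s$, for an integer $s$, if some label receives at least a $1/s$ share of the weight. We prove that every Bayes-consistent non-adaptive reduction of ambiguity at most $s$ needs at least $\frac{K(K-1)}{s(s+1)}$ subtasks, whatever its finite label sets, weights and decoder. Equality is possible exactly when a Steiner system $S(2,s+1,K)$ exists. For deterministic non-adaptive reductions with costs in $[0,1]$, we also allow some excess cost. The optimal number of subtasks is still $\Theta(K^2/s^2)$ when the tolerance is a small constant times $K^{-3}$, and it is $\Theta(K/s)$ for every fixed tolerance in $(0,1)$.

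**Keywords:** cost-sensitive classification, one-versus-one, reductions, lower bounds

## 1. Introduction

In medical diagnosis, fraud screening and many other applications, some mistakes are far more expensive than others. Cost-sensitive classification models this by attaching a vector of $K$ costs to each example. A convenient way to solve such a task is to convert it into regular classification subtasks, so that existing learning algorithms can be reused.

Reweighting the classes is in general not enough when $K>2$ (Zhou and Liu, 2006), and existing reductions respond in two ways. The first gives one example several weighted labels, as in data space expansion (Abe et al., 2004). The second creates many binary subtasks, as in weighted all-pairs (Beygelzimer et al., 2005), sensitive error correcting output codes (Langford and Beygelzimer, 2005) and the filter tree (Beygelzimer et al., 2009).

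Lin (2014) connected the two. He derived data space expansion, under the name TSEW, as the relabeling of least entropy within a one-parameter family, and suggested that the remaining label ambiguity explains its poor practical performance. His cost-sensitive one-versus-one algorithm (CSOVO) removes the ambiguity by using $\binom K2$ subtasks, and he left the design of more efficient cost transformations as future work. Can a cleverer relabeling have both low ambiguity and few subtasks?

We answer this question for reductions with arbitrary finite label sets, arbitrary nonlinear weights and arbitrary decoders. Table 1 lists the results. In particular, no consistent non-adaptive reduction can save even one subtask over CSOVO unless it relabels some example so that every classifier errs on at least half of that example's weight.

**Table 1:** least number of subtasks for deterministic reductions with ambiguity at most $s$, costs in $[0,1]$ and tolerated excess cost $\epsilon$. Here $\kappa>0$ is an absolute constant.

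| reductions | tolerance | number of subtasks |
|---|---|---|
| non-adaptive | $\epsilon=0$ | at least $\frac{K(K-1)}{s(s+1)}$, with equality iff $S(2,s+1,K)$ exists |
| non-adaptive | $\epsilon\le\kappa/K^3$ | $\Theta(K^2/s^2)$ |
| non-adaptive | fixed $\epsilon\in(0,1)$ | $\Theta(K/s)$ |
| non-adaptive, binary, affine | $0<\epsilon\le1/16$ | $\Theta(\min\{K^2,K/\epsilon\})$ |
| adaptive | $\epsilon=0$ | exactly $\lceil(K-1)/s\rceil$ per input |

The closest earlier results restrict each subtask to a small subset of the classes. Ahn et al. (2020) obtained a covering condition for combining classifiers trained on such subsets. Gelles et al. (2024) showed that one-round sorting with $(s+1)$-way comparators needs $\binom K2/\binom{s+1}2$ comparators, and that Steiner systems attain this number. Our subtasks may depend on all $K$ costs and have any number of labels, so those counting arguments do not apply. Indeed, we give a reduction that beats every covering by subsets of the same ambiguity. Nueve et al. (2024) trade the number of subproblems against a different resource, the dimension of a convex surrogate. We know of no earlier lower bound in terms of ambiguity or relabeling entropy.

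Section 2 defines the model and Section 3 gives the upper bound. Section 4 proves the lower bounds for consistent reductions, Section 5 allows excess cost, and Section 6 concludes.

## 2. Problem Setup

Throughout, $K\ge2$ and $1\le s\le K-1$ are integers, $[K]=\{1,\dots,K\}$, and $[\![\cdot]\!]$ is the indicator function.

**Definition 1** *(cost-sensitive classification)* Examples $(\mathbf x,\mathbf c)$ are drawn from a distribution on $\mathcal X\times[0,1]^K$. A classifier $g:\mathcal X\to[K]$ has expected cost $\mathbb E\,\mathbf c[g(\mathbf x)]$. Its *regret* is the excess over the least expected cost of any classifier.

**Definition 2** *(reduction)* A reduction consists of $m\ge1$ subtasks and a decoder. Subtask $t$ has a finite label set $L_t$ and a map $\mathbf q_t:[0,1]^K\to\mathbb R_{\ge0}^{L_t}$. It replaces $(\mathbf x,\mathbf c)$ by the weighted examples $(\mathbf x,\ell,\mathbf q_t(\mathbf c)[\ell])$, $\ell\in L_t$. The decoder is a map $\psi:\prod_tL_t\to[K]$. Subtask classifiers $g_t$ are combined into $g(\mathbf x)=\psi(g_1(\mathbf x),\dots,g_m(\mathbf x))$.

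Reductions are thus deterministic and non-adaptive unless we say otherwise.

**Definition 3** *(ambiguity)* For a non-negative vector $\mathbf q\ne\mathbf 0$, let $\operatorname{amb}(\mathbf q)=\|\mathbf q\|_1/\|\mathbf q\|_\infty$, and let $\operatorname{amb}(\mathbf 0)=1$. A reduction has ambiguity at most $s$ if $\operatorname{amb}(\mathbf q_t(\mathbf c))\le s$ for all $t$ and $\mathbf c$.

Ambiguity measures the noise that relabeling adds: every prediction errs on at least a $1-1/\operatorname{amb}(\mathbf q)$ share of the weight. If $H$ is the entropy of $\mathbf q/\|\mathbf q\|_1$, the quantity minimized by Lin (2014), then
$$\operatorname{amb}(\mathbf q)\le e^H\le\#\{\ell:\mathbf q[\ell]>0\}.$$
Our lower bounds constrain only the left side, while Algorithms 1 and 2 keep the right side at most $s$. Table 1 therefore holds for all three measures.

Let $P$ be the conditional distribution of $\mathbf c$ at some input. Write $\boldsymbol\mu_P=\mathbb E_P\,\mathbf c$ and $\mathbf Q_t(P)=\mathbb E_P\,\mathbf q_t(\mathbf c)$. The labels of least weighted error in subtask $t$ form the *Bayes set* $M_t(P)=\operatorname{argmax}_\ell\mathbf Q_t(P)[\ell]$.

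**Definition 4** *(consistency)* A reduction is *$\epsilon$-consistent* if, for every $P$ and all $\ell_t\in M_t(P)$,
$$\boldsymbol\mu_P[\psi(\ell_1,\dots,\ell_m)]\le\min_k\boldsymbol\mu_P[k]+\epsilon.$$
It is *consistent* if it is $0$-consistent.

Consistency follows from any regret bound that vanishes with the subtask regrets. Our lower bounds compare finitely supported distributions, at a single input, whose Bayes sets are identical. They therefore do not rely on adversarial tie-breaking. They also hold if the maps may see $\mathbf x$ or a minimum-cost label $y$.

## 3. Cost Transformation on Blocks

For a *block* $B\subseteq[K]$, Lin's minimum-entropy relabeling restricted to $B$ is
$$\mathbf q_B(\mathbf c)[\ell]=\max_{k\in B}\mathbf c[k]-\mathbf c[\ell],\qquad \ell\in B.\tag{1}$$
At most $|B|-1$ of these weights are nonzero. Algorithm 1 combines (1) with a covering of the kind used by Ahn et al. (2020). The single block $[K]$ gives TSEW, and blocks of size two give the subtasks of CSOVO.

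**Algorithm 1: Block Cost Transformation**

1. Choose blocks $B_1,\dots,B_m$ of size at most $s+1$ such that every pair of classes lies in some block.
2. For each $t$, relabel by (1) with $B=B_t$ and train $g_t:\mathcal X\to B_t$.
3. Given $\mathbf x$, draw an arc from $g_t(\mathbf x)$ to every other member of $B_t$, for each $t$. Return a class from which all classes are reachable.

**Theorem 5 (regret bound)** *The class required in step 3 exists. The regret of Algorithm 1 is at most the sum of the weighted regrets of the $g_t$. In particular, the reduction is consistent.*

**Proof** Suppose that $i\neq j$ both lie in strongly connected components with no incoming arc, and take a block $B_t$ containing both. The class $g_t(\mathbf x)$ equals $i$ or has an arc to $i$, so it lies in the component of $i$. Likewise it lies in the component of $j$. Hence there is only one such component, and its members reach every class.

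Let $k_0,\dots,k_n$ be a simple path from the output to a minimizer of $\boldsymbol\mu_P$. The arc from $k_r$ to $k_{r+1}$ comes from a subtask $t$ that predicts $k_r$. That subtask has conditional regret
$$\boldsymbol\mu_P[k_r]-\min_{k\in B_t}\boldsymbol\mu_P[k]\ge\boldsymbol\mu_P[k_r]-\boldsymbol\mu_P[k_{r+1}].$$
These subtasks are distinct because their predictions are. Sum over $r$ and integrate over $\mathbf x$. ■

Splitting the classes into groups of at most $\lfloor(s+1)/2\rfloor$ and taking all unions of two groups gives
$$m\le\binom{\lceil2K/s\rceil}2\le\frac{3K^2}{s^2}.\tag{2}$$
A *Steiner system* $S(2,s+1,K)$ is a family of blocks of size $s+1$ containing each pair exactly once. It has $\frac{K(K-1)}{s(s+1)}$ blocks. For fixed $s$, one exists for all large $K$ with $s\mid K-1$ and $s(s+1)\mid K(K-1)$ (Wilson, 1975).

## 4. The Number of Subtasks Needed for Consistency

We first show that a subtask of low ambiguity can compare only a few pairs of classes, however many labels it has. We then derive the lower bound and relate it to two families of existing algorithms.

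### 4.1. Tested Pairs

Let $\mathbf e_k$ be the cost vector that charges $1$ for class $k$ and $0$ for the others. For an ordering $\sigma=(\sigma_1,\dots,\sigma_K)$ of the classes and $0<\eta<1$, let $P_{\sigma,\eta}$ give $\mathbf e_{\sigma_r}$ probability proportional to $\eta^r$. Its only optimal class is $\sigma_K$.

Fix a subtask $(L,\mathbf q)$ with $\operatorname{amb}(\mathbf q(\mathbf e_k))<s+1$ for all $k$. For nonempty $S\subseteq L$, define
$$S/k=\operatorname*{argmax}_{\ell\in S}\ \mathbf q(\mathbf e_k)[\ell].$$
For a sequence $\tau$ of classes, $S/\tau$ is obtained by applying this operation to the entries of $\tau$ in turn. Class $k$ *splits* $S$ if $S/k\ne S$. An entry of $\tau$ is *decisive from $S$* if it splits the set reached just before it. We use three facts.

- **(F1)** If $k$ does not split $S$, it splits no subset of $S$. Also, $k$ does not split $S/k$.
- **(F2)** For all small enough $\eta$, the Bayes set under $P_{\sigma,\eta}$ is $L/\sigma$. Indeed, the sums $\sum_r\eta^r\mathbf q(\mathbf e_{\sigma_r})[\ell]$ are then ordered lexicographically by their coefficients.
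- **(F3)** If $k$ splits $L$, then $|L/k|\le s$, because a nonzero vector has at most $\operatorname{amb}$ maximal entries. Hence any sequence has at most $1+(s-1)=s$ entries that are decisive from $L$.

Write $\sigma-i$ for $\sigma$ with $i$ deleted. We say that $(S,\sigma)$ *tests* the pair $\{i,j\}$ if both $i$ and $j$ split $S/(\sigma-i-j)$.

**Lemma 6 (capacity of a subtask)** *For every $\sigma$, at most $\binom{s+1}2$ pairs are tested by $(L,\sigma)$. If equality holds for every $\sigma$, then at most $s+1$ classes split $L$.*

**Proof** If no class splits $S$, then $(S,\sigma)$ tests nothing. Otherwise let $u$ be the first class in $\sigma$ that splits $S$. The tested pairs are of two kinds.

(a) *Pairs $\{u,j\}$.* Here $j$ splits $S/(\sigma-u-j)$, which is a subset of the set reached just before $j$ in $\sigma-u$. By (F1), $j$ is decisive from $S$ in $\sigma-u$.

(b) *Pairs $\{i,j\}$ that avoid $u$.* By (F1) and the choice of $u$, we have $S/(\sigma-i-j)=(S/u)/(\sigma-i-j)$. So the pair is also tested by $(S/u,\sigma)$.

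At most $|S|-1$ entries are decisive from $S$, and $|S/u|\le|S|-1$. Induction on $|S|$ shows that $(S,\sigma)$ tests at most $\binom{|S|}2$ pairs. For $S=L$, (F3) gives at most $s$ pairs of kind (a) and at most $\binom s2$ of kind (b). The total is at most $\binom{s+1}2$.

Now suppose that equality holds for every $\sigma$. Then there are always exactly $s$ pairs of kind (a), so every decisive entry $j$ of $\sigma-u$ yields a tested pair $\{u,j\}$. Let $u\ne v$ both split $L$, let $\tau$ be any ordering of the other classes, and take $\sigma=(u,v,\tau)$. Since $v$ is decisive in $\sigma-u$, the pair $\{u,v\}$ is tested. Thus $u$ splits $L/\tau$.

Let $k_1,\dots,k_n$ be all the classes that split $L$. For $r<n$, apply the last conclusion with $u=k_r$, $v=k_n$ and a $\tau$ that begins with $k_1,\dots,k_{r-1}$. By (F1), $k_r$ splits $L/(k_1,\dots,k_{r-1})$. Hence $(k_1,\dots,k_n)$ has at least $n-1$ decisive entries, and (F3) gives $n\le s+1$. ■

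### 4.2. The Lower Bound

**Theorem 7 (subtasks versus ambiguity)** *Suppose that a consistent reduction satisfies $\operatorname{amb}(\mathbf q_t(\mathbf c))<s+1$ for all $t$ and $\mathbf c$. Then*
$$m\ge\frac{K(K-1)}{s(s+1)}.\tag{3}$$
*If equality holds, a Steiner system $S(2,s+1,K)$ exists. Conversely, such a system gives a consistent reduction of ambiguity at most $s$ that attains equality.*

**Proof** Take $\eta$ small enough that (F2) holds for all subtasks and orderings. Fix $\sigma$, and suppose that no $(L_t,\sigma)$ tests $\{i,j\}$. Put $\tau=\sigma-i-j$. For each $t$, one of $i,j$ does not split $L_t/\tau$, so (F1) gives
$$L_t/(\tau,i,j)=L_t/(\tau,j,i).$$
The distributions $P_{(\tau,i,j),\eta}$ and $P_{(\tau,j,i),\eta}$ then have the same Bayes sets. Their only optimal classes are $j$ and $i$ respectively, which contradicts consistency. So every pair is tested, and Lemma 6 gives $m\binom{s+1}2\ge\binom K2$.

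If equality holds, every subtask tests exactly $\binom{s+1}2$ pairs for every $\sigma$. By Lemma 6, the set $R_t$ of classes that split $L_t$ has at most $s+1$ members. Every pair tested by subtask $t$ lies in $R_t$, so the $R_t$ cover all pairs. Since $m\binom{s+1}2=\binom K2$, each $R_t$ has size $s+1$ and each pair is covered once. The converse follows from Theorem 5. ■

The theorem also holds for a random reduction that, for each fixed $P$, outputs an optimal class with probability one. The proof needs only the countably many distributions $P_{\sigma,1/n}$, and almost every realization is correct on all of them.

Three special cases are worth recording.

- With $s=1$, a consistent reduction with fewer subtasks than CSOVO relabels some example with ambiguity at least $2$.
- With $s=K-2$ and $K\ge3$, a consistent reduction to a single task has relabeling entropy at least $\ln(K-1)$ on some example. Thus TSEW has the least worst-case entropy among all consistent single-task reductions.
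- With $K=s^2+s+1$ and $s\ge2$, exactly $K$ subtasks of ambiguity at most $s$ suffice if and only if a projective plane of order $s$ exists. They suffice for $(K,s)=(31,5)$. They do not suffice for $(43,6)$, as there is no plane of order six (Bruck and Ryser, 1949).

### 4.3. A Related Family: Coverings by Subsets

Theorem 7 might suggest that optimal reductions always come from blocks. They do not.

**Theorem 8 (beating every covering)** *For $K=8$, the least number of subtasks in a consistent reduction of ambiguity at most $2$ is $10$. Algorithm 1 with $s=2$ needs at least $11$.*

**Proof** With blocks of size at most three, each class must lie in at least four blocks. So Algorithm 1 needs at least $\lceil32/3\rceil=11$ blocks. For general reductions, (3) gives $m\ge10$.

Delete one point from the affine plane $S(2,3,9)$. This leaves eight triples and four disjoint pairs, which together cover all pairs of eight classes. Two blocks $B,B'$ of size two can be merged into one subtask with labels $B\times B'$ and weights
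$$\mathbf q(\mathbf c)[\ell,\ell']=\mathbf q_B(\mathbf c)[\ell]+\mathbf q_{B'}(\mathbf c)[\ell'].$$
These weights are a permutation of $(0,\alpha,\beta,\alpha+\beta)$, so their ambiguity is at most $2$. The Bayes set of the merged subtask is the product of the two original Bayes sets. Merging the four pairs two by two leaves ten subtasks, which we decode as in Algorithm 1. ■

### 4.4. Another Related Family: Filter Trees

The filter tree lets later subtasks depend on earlier predictions. To model this, let an *adaptive reduction* be a finite tree. Each internal node is a subtask with one child per label, and each leaf is a class. The reduction is consistent if, for every $P$, each path that follows Bayes predictions ends at an optimal class. The depth is the largest number of subtasks in which one input takes part.

**Theorem 9 (adaptive reductions)** *The least depth of a consistent adaptive reduction of ambiguity at most $s$ is $\lceil(K-1)/s\rceil$.*

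**Proof** For the upper bound, repeatedly apply (1) to the current winner and up to $s$ new classes.

For the lower bound, take $\eta$ small enough for (F2) at all nodes and orderings. Let $\sigma=(1,\dots,K)$ and follow a Bayes path for $P_{\sigma,\eta}$. It ends at $K$. If it has fewer than $(K-1)/s$ subtasks, then by (F3) some $k\ne K$ is decisive in $\sigma$ for none of them. By (F1), moving $k$ to the end of $\sigma$ changes no Bayes set on the path. The same path then outputs $K$ when only $k$ is optimal. ■

For $s=1$ this gives the $K-1$ comparisons of the filter tree. That case parallels the lower bound of Rabin (1972) for finding a maximum by linear tests.

## 5. Approximate Consistency

The distributions of Section 4 have very small cost gaps, so we now ask how much a tolerance $\epsilon>0$ can save. Algorithm 2 compares classes with fixed cost levels, in the spirit of the thresholds of Langford and Beygelzimer (2005).

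**Algorithm 2: Block Cost Transformation with Thresholds**

1. Let $n=\lceil1/\epsilon\rceil$, and split the classes into $\lceil K/s\rceil$ groups of size at most $s$.
2. For each group $G$ and each $\theta\in\{\frac1n,\dots,\frac{n-1}n\}$, apply (1) to $G\cup\{\bot\}$, where the dummy class $\bot$ costs $\theta$.
3. Among the subtasks that do not predict $\bot$, return the prediction of one with the smallest $\theta$. If there is none, return class $1$.

Let $\theta^*$ be the threshold selected in step 3, with $\theta^*=1$ if there is none. Under Bayes predictions, the output has mean cost at most $\theta^*$, and every class has mean cost at least $\theta^*-1/n$. So for $0<\epsilon<1$, Algorithm 2 is $\epsilon$-consistent, has ambiguity at most $s$, and uses at most $2K/(s\epsilon)$ subtasks.

### 5.1. Constant Tolerance

Predicting a fixed class is $1$-consistent. Any fixed improvement on this trivial guarantee already requires the order of subtasks that Algorithm 2 uses.

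**Theorem 10 (constant tolerance)** *For every $\epsilon\in(0,1)$ there is $\kappa_\epsilon>0$ such that every $\epsilon$-consistent reduction of ambiguity at most $s$ has $m\ge\kappa_\epsilon K/s$.*

The proof is in Appendix A. The difficulty is that a mixture of many unambiguous examples can be highly ambiguous. We add a few dominant examples to make the mixture nearly unambiguous in a typical subtask. We then perturb the rest of the distribution without changing any Bayes set.

### 5.2. Small Tolerance

The quadratic order of Theorem 7 survives a polynomially small tolerance, and it matches (2).

**Theorem 11 (polynomial tolerance)** *There is an absolute constant $\kappa>0$ such that every $(\kappa/K^3)$-consistent reduction of ambiguity at most $s$ has $m\ge\kappa K^2/s^2$.*

For a class that contains CSOVO, we can locate the transition between the two regimes. Call a reduction *binary affine* if each subtask has two labels and $\mathbf q_t(\mathbf c)[1]-\mathbf q_t(\mathbf c)[2]$ is affine in $\mathbf c$. Algorithms 1 and 2 with $s=1$ are of this type, and the better of the two is optimal up to a constant factor.

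**Theorem 12 (binary affine reductions)** *For $0<\epsilon\le1/16$, every $\epsilon$-consistent binary affine reduction has*
$$m\ge\min\left\{\frac{K(K-1)}4,\ \frac K{96\epsilon}\right\}.$$

Both theorems are proved in Appendix B.

### 5.3. Deterministic versus Randomized Reductions

Theorem 10 fails if the reduction is drawn at random and judged by its expected regret on each fixed $P$. The example below uses exponentially large label sets and is not meant to be practical.

**Theorem 13 (randomization)** *For all $m,n\ge1$ there is a random reduction with $m$ subtasks of ambiguity $1$ whose expected regret under Bayes predictions is at most $1/n+\sqrt{\ln K/(2m)}$ for every fixed $P$.*

**Proof** Let the labels be the points of $\{0,\frac1n,\dots,1\}^K$. Draw independent unit exponential variables $\xi_{t,\ell}$. Subtask $t$ rounds $\mathbf c$ down to a grid point $\ell$ and gives it that single label, with weight $1/\xi_{t,\ell}$. By the Gumbel-max identity (see Maddison et al., 2014), the Bayes predictions are $m$ independent samples of the rounded cost vector. Return a minimizer of their average. Rounding loses at most $1/n$. By Hoeffding's maximal inequality, sampling loses at most $\sqrt{\ln K/(2m)}$ in expectation. ■

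## 6. Conclusion

Among consistent non-adaptive reductions, TSEW and CSOVO are the two ends of one optimal trade-off, and Steiner systems attain the points between them. Adaptivity or a constant tolerance lowers the number of subtasks from order $K^2/s^2$ to order $K/s$, and neither alone lets a deterministic reduction go further.

We have not determined the optimal order for general reductions when $\epsilon$ lies between $K^{-3}$ and a constant. Theorem 12 suggests $\min\{K^2/s^2,K/(s\epsilon)\}$. Whether intermediate values of $s$ help on finite samples is a question for experiments.

## References

N. Abe, B. Zadrozny, and J. Langford. An iterative method for multi-class cost-sensitive learning. In *KDD*, 2004.

S. Ahn, A. Özgür, and M. Pilanci. Global multiclass classification and dataset construction via heterogeneous local experts. arXiv:2005.10848, 2020.

K. Ball. The plank problem for symmetric bodies. *Inventiones Mathematicae*, 104:535–543, 1991.

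A. Beygelzimer, V. Dani, T. Hayes, J. Langford, and B. Zadrozny. Error limiting reductions between classification tasks. In *ICML*, 2005.

A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. arXiv:0902.3176, 2009.

R. H. Bruck and H. J. Ryser. The nonexistence of certain finite projective planes. *Canadian Journal of Mathematics*, 1:88–93, 1949.

R. Gelles, Z. Lotker, and F. Mallmann-Trenn. Sorting in one and two rounds using $t$-comparators. arXiv:2405.12678, 2024.

J. Langford and A. Beygelzimer. Sensitive error correcting output codes. In *COLT*, 2005.

H.-T. Lin. Reduction from cost-sensitive multiclass classification to one-versus-one binary classification. In *ACML*, pages 371–386, 2014.

C. J. Maddison, D. Tarlow, and T. Minka. A* sampling. In *NIPS*, 2014.

Y. Malykhin. Widths and rigidity. *Sbornik: Mathematics*, 215(4), 2024.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

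E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

M. O. Rabin. Proving simultaneous positivity of linear forms. *Journal of Computer and System Sciences*, 6:639–650, 1972.

R. M. Wilson. An existence theory for pairwise balanced designs, III. *Journal of Combinatorial Theory A*, 18:71–79, 1975.

Z.-H. Zhou and X.-Y. Liu. On multi-class cost-sensitive learning. In *AAAI*, 2006.

## Appendix A. Proof of Theorem 10

Fix an integer $r\ge3$ with $(1-1/r)(1-2/r)>\epsilon$. For $z\in\mathbb Z_r^K$, let $y_k(z)=[\![z_k=0]\!]$, and associate with $z$ the cost vector $\mathbf c[k]=1-y_k(z)$. We write $\mathbf q_t(z)$, $\mathbf Q_t(p)$ and $M_t(p)$ for points $z$ and distributions $p$ on $\mathbb Z_r^K$.

An *orbit* is a set $\{z+a\mathbf 1:a\in\mathbb Z_r\}$, and $U_A$ denotes the uniform distribution on $A$. Under any mixture of the distributions $U_O$ over orbits $O$, every class has mean cost $1-1/r$.

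**Lemma 14 (a base distribution)** *For any reduction of ambiguity at most $s$, there are a union of orbits $A$ with $|A|\ge16^{-m}r^K$ and a mixture $p_0$ of the $U_O$ such that*
$$p_0\ge(1-1/r)\,U_A\qquad\text{and}\qquad\sum_t\operatorname{amb}(\mathbf Q_t(p_0))\le20r^2sm.$$

**Proof** Let $w_t(O)=\|\mathbf Q_t(U_O)\|_1$. An orbit has $r$ points, so
$$w_t(O)\le s\max_{z\in O}\|\mathbf q_t(z)\|_\infty\le rs\,\|\mathbf Q_t(U_O)\|_\infty.\tag{4}$$

Let $\mathcal A_0$ be the family of all orbits and $I_0=[m]$. While $I_{j-1}\ne\emptyset$, perform stage $j$ as follows. For $H,O\in\mathcal A_{j-1}$, put
$$J(H,O)=\{t\in I_{j-1}:w_t(O)\le w_t(H)\}.$$
Since $J(H,O)\cup J(O,H)=I_{j-1}$, at least half of the ordered pairs satisfy $|J(H,O)|\ge|I_{j-1}|/2$. Choose $H_j$ for which at least half of the orbits $O$ do so. Let $J_j$ be the most common value of $J(H_j,O)$ among these orbits, and let $\mathcal A_j$ consist of the orbits with that value. Put $I_j=I_{j-1}\setminus J_j$. Then
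$$|I_j|\le m2^{-j},\qquad|\mathcal A_j|\ge2^{-|I_{j-1}|-1}|\mathcal A_{j-1}|\ge4^{-|I_{j-1}|}|\mathcal A_{j-1}|.$$
Let $A$ be the union of the last family. As $\sum_j|I_{j-1}|\le2m$, we have $|A|\ge16^{-m}r^K$.

Set $\alpha_j=1/(rj(j+1))$, so that $\sum_j\alpha_j<1/r$, and define
$$p_0=\sum_j\alpha_jU_{H_j}+\Big(1-\sum_j\alpha_j\Big)U_A.$$
Let $t\in J_j$. The orbits $H_l$ with $l>j$ and the orbits in $A$ all belong to $\mathcal A_j$, so their $w_t$-values are at most $w_t(H_j)$. Hence
$$\|\mathbf Q_t(p_0)\|_1\le\sum_{l<j}\alpha_lw_t(H_l)+w_t(H_j).$$
By (4), $\alpha_lw_t(H_l)\le rs\|\mathbf Q_t(p_0)\|_\infty$ for every $l$. Therefore
$$\operatorname{amb}(\mathbf Q_t(p_0))\le rs\,(j-1+1/\alpha_j)\le r^2s\,j(j+2).$$
Sum over $t$, using $|J_j|\le m2^{1-j}$ and $\sum_{j\ge1}2^{1-j}j(j+2)=20$. ■

Malykhin (2024) showed that independent random variables cannot be approximated well in $L_1$ by a subspace of low dimension. We need a variant for dense subsets of a product space.

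**Lemma 15 (an invisible perturbation)** *Let $A\subseteq\mathbb Z_r^K$ have $|A|\ge e^{-b}r^K$. Let $V$ be a space of real functions on $A$ that contains the constants and has dimension at most $D\le K$. Put $\gamma=(b+D\ln(eK/D))/K$. Then there are a class $k$ and a function $h:A\to[-1,r-1]$ such that, under $U_A$,*
$$\mathbb E[hv]=0\ \text{ for all }v\in V,\qquad\mathbb E[hy_k]\ge1-\frac1r-(r-1)\sqrt{\gamma/2}.$$

**Proof** Let $\rho(a)=\max\{(r-1)a,-a\}$. By linear programming duality, the largest feasible value of $\mathbb E[hy_k]$ equals $\min_{v\in V}\mathbb E\,\rho(y_k-v)$. Let $v_k$ attain this minimum. Checking the cases $y_k=0$ and $y_k=1$ gives
$$\rho(y_k-v_k)\ge\int_0^1\Big((r-1)\,y_k[\![v_k<\theta]\!]+(1-y_k)[\![v_k\ge\theta]\!]\Big)\,d\theta.\tag{5}$$

Fix $\theta$, let $z\sim U_A$, and let $W=([\![v_k(z)\ge\theta]\!])_{k\in[K]}$. Write $v_k(z)-\theta=\langle a_k,f(z)\rangle$, where $f$ lists a basis of $V$. Then $W$ is the pattern that a homogeneous halfspace cuts on $a_1,\dots,a_K$. These halfspaces have VC dimension at most $D$. By Sauer's lemma, $W$ takes at most $(eK/D)^D$ values. Consequently
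$$\sum_kH(z_k\mid W)\ge H(z\mid W)\ge K\ln r-\gamma K.$$
Let $\pi_k=\Pr(z_k=0\mid W)$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_k\mathbb E\,|\pi_k-1/r|\le\sqrt{\gamma/2}.$$
Given $W$, the integrand of (5) has expectation $(r-1)\pi_k$ or $1-\pi_k$. Both are at least $1-1/r-(r-1)|\pi_k-1/r|$. Averaging over $W$, $k$ and $\theta$ proves the lemma. ■

**Proof of Theorem 10** Take $A$ and $p_0$ from Lemma 14. Fix Bayes predictions under $p_0$, and let $i$ be the decoded class.

For each $t$ with $\mathbf Q_t(p_0)\ne\mathbf 0$, call a label $\ell$ *heavy* if $\mathbf Q_t(p_0)[\ell]\ge\|\mathbf Q_t(p_0)\|_\infty/r$. There are at most $20r^3sm$ heavy labels in total. Let $V$ be spanned by $1$, $y_i$ and the functions $z\mapsto\mathbf q_t(z)[\ell]$ of the heavy labels. Its dimension is at most $D=22r^3sm$.

Put $b=m\ln16$. If $ms/K$ is below a positive constant that depends only on $r$, then $D\le K$ and $\gamma\le2/r^4$. Lemma 15 then gives $k$ and $h$ with $\mathbb E[hy_k]\ge1-2/r$. Define
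$$p=p_0+(1-1/r)\,h\,U_A.$$
This is a probability distribution with $p\le rp_0$. Each heavy label has the same expected weight under $p$ as under $p_0$, and every other label stays strictly below the maximum. If $\mathbf Q_t(p_0)=\mathbf 0$, then $\mathbf Q_t(p)=\mathbf 0$ as well. Thus $M_t(p)=M_t(p_0)$ for all $t$, and the same predictions decode to $i$.

Under $p$, class $i$ still has mean cost $1-1/r$. Class $k$ is cheaper by at least $(1-1/r)(1-2/r)>\epsilon$. So the reduction is not $\epsilon$-consistent. ■

## Appendix B. Proofs of Theorems 11 and 12

We use the plank theorem of Ball (1991). Let $\phi_1,\dots,\phi_n$ be linear functionals of norm one on a finite-dimensional normed space. Let $b_t$ be real numbers, and let $\omega_t>0$ sum to $1$. Then some point $u$ of the unit ball satisfies $|\phi_t(u)-b_t|\ge\omega_t$ for all $t$.

**Lemma 16 (an unresolved pair)** *Let $0<\delta\le1/16$, and let $f_1,\dots,f_n$ be affine functions on $\mathbb R^K$ with $n<\min\{K(K-1)/4,\,K/(96\delta)\}$. Then there are $\boldsymbol\mu^+,\boldsymbol\mu^-\in[1/16,1]^K$ on which each $f_t$ has the same sign, such that every class exceeds the minimum by at least $2\delta$ in one of the two vectors.*

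**Proof** Discard constant functions, and scale the others so that their gradients satisfy $\|a_t\|_1=1$. Call $\{i,j\}$ *blocked* if both $|a_t[i]|$ and $|a_t[j]|$ exceed $1/3$ for some $t$. Each $t$ blocks at most one pair, so fewer than half of the pairs are blocked. The sum $\sum_t(|a_t[i]|+|a_t[j]|)$ has average at most $2n/K$ over pairs. By Markov's inequality, it is at most $4n/K$ for some unblocked pair. Fix that pair.

For $u\in[-1,1]^{K-1}$, define $\boldsymbol\mu(u)$ by
$$\boldsymbol\mu[i]=\boldsymbol\mu[j]=\tfrac14+\tfrac18u_0,\qquad\boldsymbol\mu[k]=\tfrac34+\tfrac18u_k\quad(k\ne i,j).$$
The linear part of $u\mapsto f_t(\boldsymbol\mu(u))$ has $\ell_1$ norm
$$N_t\ge\tfrac18\big(1-2\min\{|a_t[i]|,|a_t[j]|\}\big)\ge\tfrac1{24}.$$
Let $d_t=\delta\,|a_t[i]-a_t[j]|$. Then $\sum_td_t/N_t\le96\delta n/K<1$. The plank theorem for the $\ell_\infty$ norm, with $\omega_t>d_t/N_t$, gives $u$ such that $|f_t(\boldsymbol\mu(u))|>d_t$ for all $t$.

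Put $\boldsymbol\mu^\pm=\boldsymbol\mu(u)\pm\delta(\mathbf e_i-\mathbf e_j)$. No $f_t$ changes sign between them. In $\boldsymbol\mu^+$, every class other than $j$ exceeds $j$ by at least $2\delta$. In $\boldsymbol\mu^-$ the same holds with $i$ in place of $j$. ■

**Proof of Theorem 12** If $m$ is below the stated bound, apply Lemma 16 with $\delta=\epsilon$ and $f_t(\mathbf c)=\mathbf q_t(\mathbf c)[1]-\mathbf q_t(\mathbf c)[2]$. The point masses at $\boldsymbol\mu^\pm$ have the same Bayes sets. Any output has regret at least $2\epsilon$ on one of them. ■

**Proof of Theorem 11** We may assume $K\ge16$, since otherwise $m\ge1$ suffices for small $\kappa$. We give the vectors $\mathbf e_k$ random heavy-tailed masses, a multiplicative form of the exponential shifts of Miller et al. (2013). Let $\lambda_k=u_k^{-2}$, with the $u_k$ independent and uniform on $(0,1)$.

We first claim that for any non-negative weights $w_k$, not all zero,
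$$\Gamma=\frac{\sum_kw_k\lambda_k}{\max_kw_k\lambda_k}\quad\text{satisfies}\quad\mathbb E\,\Gamma^2\le25.\tag{6}$$
Sort the positive values $w_k\lambda_k$ as $Y_1\ge Y_2\ge\cdots$. Condition on the set of indices of the $n$ largest values and on all the other values. The $n$ largest are then independent, and the one with index $k$ is distributed as $\max\{w_k,Y_{n+1}\}\,u^{-2}$ for a uniform $u$. So $Y_{n+1}/Y_1$ is stochastically at most the square of the minimum of $n$ uniform variables. That minimum has fourth moment $24\,n!/(n+4)!\le24/(n+1)^4$. Minkowski's inequality gives
$$(\mathbb E\,\Gamma^2)^{1/2}\le1+\sum_{n\ge1}\frac5{(n+1)^2}\le5,$$
which proves (6).

Ignore subtasks that vanish on every $\mathbf e_k$, as their Bayes sets will not vary. For the others, let $\Gamma_t$ be $\Gamma$ with $w_k=\|\mathbf q_t(\mathbf e_k)\|_\infty$. Then $\mathbf Q_t(\lambda)=\sum_k\lambda_k\mathbf q_t(\mathbf e_k)$ has ambiguity at most $s\Gamma_t$. Let $T=\{k:\lambda_k\le4\}$, and consider four events.

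- $\sum_t\Gamma_t^2\le100m$. By (6), this fails with probability at most $1/4$.
- $\sum_k\lambda_k\le20\max_k\lambda_k$. By (6), this fails with probability at most $1/16$.
- $\max_k\lambda_k\le64K^2$. By a union bound, this fails with probability at most $1/8$.
- $|T|\ge K/4$. By Chebyshev's inequality, this fails with probability at most $1/4$.

Fix a $\lambda$ that satisfies all four, so that $\|\lambda\|_1\le1280K^2$.

For $\boldsymbol\mu\in[1/16,1]^T$, let $\lambda^{\boldsymbol\mu}$ be $\lambda$ with its coordinates in $T$ replaced by $\boldsymbol\mu$. Then $\lambda/64\le\lambda^{\boldsymbol\mu}\le\lambda$. Hence every maximizer $\ell$ of $\mathbf Q_t(\lambda^{\boldsymbol\mu})$ satisfies $\mathbf Q_t(\lambda)[\ell]\ge\|\mathbf Q_t(\lambda)\|_\infty/64$. At most $64s\Gamma_t$ labels do so, and the signs of their pairwise differences determine the set of maximizers. Over all subtasks, these differences are
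$$n\le\tfrac12\cdot64^2\cdot100\,s^2m$$
affine functions of $\boldsymbol\mu$.

Suppose that $m<\kappa K^2/s^2$. For small enough $\kappa$ we have $n<|T|(|T|-1)/4$, so Lemma 16 applies in dimension $|T|$ with $\delta=1/(24K)$. Let $P^\pm$ give $\mathbf e_k$ probability proportional to $\lambda^{\boldsymbol\mu^\pm}_k$. The two distributions have the same Bayes sets, and their mean cost vectors are $\lambda^{\boldsymbol\mu^\pm}/\|\lambda^{\boldsymbol\mu^\pm}\|_1$. Classes outside $T$ have $\lambda_k>4$. So every possible output has regret at least
$$\frac{2\delta}{1280K^2}=\frac1{15360K^3}$$
on one of $P^\pm$. For small enough $\kappa$, this exceeds $\kappa/K^3$. ■
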